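# Sharp Time Horizons for the Exact Learning Dynamics of a Linear Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on $\frac12\|U^\top V-I\|_F^2$, where $U,V\in\mathbb R^{H\times p}$ are initialized with i.i.d. Gaussian entries of variance $\sigma^2$. By summing formal diagram expansions, Golikov, Gusev and Yarotsky obtained closed-form nonlinear learning curves in the limits $H\gg p$ and $p\gg H$, with $\rho=\max(p,H)\sigma^2$ fixed. We determine how far in time these two formulas can be extended.

When both sizes grow, the overparameterized formula has vanishing relative error if and only if $t=o(\sqrt{H/p})$. At that scale it acquires an explicit Bessel-series correction. The underparameterized formula lasts longer and then fails abruptly: if $\log p=o(H)$, its relative error for the excess loss jumps from zero to infinity at $t=\sqrt{p/H}\,\log(p/H)/(4\sqrt2\rho)$.

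Both formulas give the correct decay exponent of the mean excess loss if and only if $t=o(\max(p,H))$, and we compute the exponent that replaces it. Finally, for fixed $2\le H\le p$, the probability that the excess loss still exceeds a given $\delta\in(0,\frac12)$ at time $t$ is $\exp(-\sqrt{8(p-H+1)t}/\sigma+O(\log^2t))$.

## 1 Introduction

**Motivation.** Explicit learning curves are usually derived by sending the size of a model to infinity at a fixed training time. They are then applied to a finite model trained for a long time. It is therefore natural to ask how long they remain true.

Golikov et al. (2026a) solve the dynamics of a shallow linear autoencoder on most faces of the Pareto polygon of Yarotsky et al. (2026). Their two nonlinear solutions that describe a whole learning process belong to Edge CD, the mean-field regime, and Edge EA, its underparameterized counterpart. Both come from a formal expansion at $t=0$, and the authors expect the method to be reliable at small times.

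We prove that these solutions hold on diverging time intervals, and we give matching lower bounds showing that the intervals cannot be enlarged. Related work is discussed in Appendix A.

**Contributions and outline.**

1. In Section 4.1 we find the largest interval on which each formula is asymptotically exact, when both sizes grow (Theorem 1). The two edges behave differently. Edge CD has a smooth crossover, which we compute. Edge EA, under $\log p=o(H)$, has a sharp threshold.
2. In Section 4.2 we ask only for the correct decay exponent of the mean excess loss. This weaker property lasts until $t\asymp\max(p,H)$. We obtain the exponent at that scale and beyond from a two-variable minimization (Theorem 2).
3. In Section 4.3 we fix the sizes. For $2\le H\le p$ we find the tail of the learning time, including the constant in the exponent (Theorem 3). The same estimates describe the mean loss for all $p,H\ge2$ and show that the square case $H=p$ is exceptional.

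## 2 The setting: GF on two edges of the Pareto polygon

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Put
$$Z=\binom UV,\quad W=U^\top V,\quad E=I-W,\quad A=UU^\top,\quad B=VV^\top,\quad L=\tfrac12|E|^2 .$$
The entries of $Z(0)$ are independent $\mathcal N(0,\sigma^2)$. Gradient flow (GF) with unit learning rate is $\dot U=VE^\top$, $\dot V=UE$, that is,
$$\dot Z=\Gamma Z,\qquad \Gamma=\begin{pmatrix}-B&I\\ I&-A\end{pmatrix}.\tag{1}$$
The imbalance $\Delta=A-B$ is conserved.

Let $m=\min(p,H)$ and $n=\max(p,H)$. The *excess loss* is $\mathcal L=L-\min L=L-(p-m)/2$. Both edges are described by the scaling
$$n\to\infty,\qquad m/n\to0,\qquad n\sigma^2=\rho\in(0,\infty)\ \text{fixed}.\tag{2}$$
Edge CD has $n=H$ and is marked by the sign $+$. Edge EA has $n=p$ and is marked by $-$.

Equations (30) and (29) of Golikov et al. (2026a) predict the mean excess loss $m\ell_\pm(t)$, where
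$$\ell_+=\frac{f_+^2}{2},\qquad f_+=\frac{1+\rho^2}{1+\rho^2\cosh\psi+\rho\sqrt{1+\rho^2}\sinh\psi},\qquad \psi=2t\sqrt{1+\rho^2},$$
$$\ell_-=\frac{(1+\rho^2)f_-^2}{2},\qquad f_-=\frac1{1+\rho\sinh 2t}.$$
We measure the accuracy of these predictions by the random ratio
$$\mathcal R(t)=\frac{\mathcal L(t)}{m\,\ell_\pm(t)}.$$

## 3 Loss evolution and Gram matrices

The flow closes on a $2m\times2m$ Gram matrix $M$. We denote its diagonal blocks by $M_1,M_2$ and write one off-diagonal block as $I-F$.

| Edge | $M$ | $M_1$ | $M_2$ | $F$ |
|---|---|---|---|---|
| CD | $(U\ V)^\top(U\ V)$ | $U^\top U$ | $V^\top V$ | $I-U^\top V$ |
| EA | $ZZ^\top$ | $A$ | $B$ | $I-VU^\top$ |

In both cases $M(0)$ is distributed as the empirical covariance of $n$ independent $\mathcal N(0,\rho I_{2m})$ vectors, and
$$\dot F=-M_1F-FM_2.\tag{3}$$
On Edge CD,
$$\dot M_1=F+F^\top-2FF^\top,\qquad \dot M_2=F+F^\top-2F^\top F,\qquad 2\mathcal L=|F|^2.\tag{4}$$
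On Edge EA, with $\Sigma=A-(I-F)^\top B^{-1}(I-F)$,
$$\dot A=\dot B=2I-F-F^\top-AB-BA,\qquad 2\mathcal L=|B^{-1/2}FB^{1/2}|^2+\operatorname{tr}(B\Sigma).\tag{5}$$

**The isotropic solution.** If $M(0)=\rho I$, then $M_1=M_2=\alpha(t)I$ and $F=f(t)I$. The function $y=1/f$ has $y(0)=1$ and $\dot y(0)=2\rho$.

- On CD, $\alpha^2-(1-f)^2=\rho^2$ is conserved, and $\ddot y=4(1+\rho^2)y-4$.
- On EA, $\ddot y=4y-4$, and consequently $\alpha^2-(1-f)^2=\rho^2f^2$.

Thus $f=f_\pm$ and $\mathcal L=m\ell_\pm$. The two formulas describe the flow started from the mean of $M(0)$. Our task is to find when the fluctuations of $M(0)$ start to matter.

## 4 Time horizons

### 4.1 Relative accuracy

**Theorem 1.** *Assume (2) and $m\to\infty$. Let $t\ge0$ depend on $n$.*

*(a) Edge CD. If $t\sqrt{p/H}\to\tau\in[0,\infty]$, then*
$$\mathbb E\mathcal R(t)\to\sum_{k\ge1}\Big(\frac{-1}{1+2\rho^2}\Big)^{k-1}\Big(\frac{k\,I_k(2x)}{x}\Big)^2,\qquad x=\tau\rho\sqrt{\frac{2+4\rho^2}{1+\rho^2}},\tag{6}$$
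*where $I_k$ are the modified Bessel functions. The limit is understood as $1$ at $\tau=0$ and $\infty$ at $\tau=\infty$. It exceeds $1$ for every $\tau>0$.*

*(b) Edge EA. Assume also $\log p=o(H)$, and put*
$$t_*=\frac1{4\sqrt2\,\rho}\sqrt{\frac pH}\,\log\frac pH .$$
*Then $\mathbb E\mathcal R(t)\to1$ if $\limsup t/t_*<1$, and $\mathbb E\mathcal R(t)\to\infty$ if $\liminf t/t_*>1$.*

*In both parts, $\mathcal R(t)$ has the same limit in probability.*

The proof is in Appendix B. Taking $t$ fixed gives a rigorous proof of both formulas. The extra assumption in (b) holds under every power-law scaling of the two sizes.

The reason the edges differ is as follows. The limits of $M_1$ and $M_2$ fluctuate by order $\sqrt{m/n}$, and by (3) these fluctuations accumulate over time. On EA the two fluctuations are opposite to first order, so they act on $F$ by conjugation and leave its isotropic part unchanged. The formula fails only after they have amplified the small anisotropic part of $F$, which costs the additional logarithm.

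### 4.2 The decay exponent

Let $j(x)=x-1-\log x$, and define
$$g_\pm(\lambda,\mu)=\tfrac12\Big(\lambda-\mu+\sqrt{(\lambda\pm\mu)^2+4}\Big),$$
$$\Lambda_\pm(\tau)=\min_{\lambda,\mu>0}\Big\{4g_\pm(\lambda,\mu)+\frac{j(\lambda/\rho)+j(\mu/\rho)}{\tau}\Big\}.\tag{7}$$
Set $\Lambda_\pm(\infty)=0$ and $\Lambda_\pm(0)=4g_\pm(\rho,\rho)$. The values $\Lambda_+(0)=4\sqrt{1+\rho^2}$ and $\Lambda_-(0)=4$ are the decay exponents of $\ell_\pm$.

**Theorem 2.** *Assume (2) and $m\ge2$. If $t\to\infty$ and $t/n\to\tau\in[0,\infty]$, then*
$$-\frac1t\log\frac{\mathbb E\mathcal L(t)}m\to\Lambda_\pm(\tau).$$
*Moreover, $\Lambda_\pm(\tau)<\Lambda_\pm(0)$ for every $\tau>0$, and $\Lambda_\pm(\tau)\sim4/\sqrt{\rho\tau}$ as $\tau\to\infty$.*

The proof is in Appendix D. The lower bound comes from rare initializations in which two directions are imbalanced with opposite signs. The entry of $F$ that couples these directions relaxes slowly.

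### 4.3 Fixed sizes

**Theorem 3.** *Fix $p,H\ge2$ and $\sigma>0$, and let $k=|p-H|+1$. The following hold as $t\to\infty$.*

*(a) If $H\le p$, then for each $\delta\in(0,\frac12)$,*
$$\log\mathbb P\big(\mathcal L(t)>\delta\big)=-\frac{\sqrt{8kt}}\sigma+O(\log^2t).$$

*(b) For all such $p$ and $H$,*
$$\log\mathbb E\mathcal L(t)=-\frac{\sqrt{8\min(k,2)\,t}}\sigma+O(\log^2t).$$

The proof is in Appendices E and F. The large-$\tau$ form of Theorem 2 is $t\Lambda_\pm(t/n)\sim4\sqrt t/\sigma$, which agrees with (b) whenever $H\ne p$. When $H=p$, trajectories trapped near a saddle reduce the constant from $4$ to $2\sqrt2$.

## 5 Discussion

**Summary.** The two nonlinear solutions hold far beyond the times suggested by their derivation. Their horizons are the following.

| Edge | Vanishing relative error | Correct decay exponent of the mean |
|---|---|---|
| CD | $t=o(\sqrt{H/p})$ | $t=o(H)$ |
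| EA | up to the threshold $t_*$, if $\log p=o(H)$ | $t=o(p)$ |

**Future work.** We have not treated the critical window around $t_*$, the horizons for $H\asymp p$, or the sharp analogue of Theorem 3(a) for $H>p$. All our results concern the identity target and infinite data.

## A Literature overview

### A.1 Exact solutions

The solutions of Saxe et al. (2013) and Fukumizu (1998) require aligned and balanced initial weights, respectively. Martin et al. (2026) obtain a high-dimensional solution under isotropic imbalance. Independent Gaussian weights satisfy none of these conditions exactly, and the anisotropy of their imbalance is what determines our horizons.

The diagram method of Yarotsky et al. (2026) treats Gaussian weights directly. It is applied to the present model in Golikov et al. (2026a) and to tied weights in Golikov et al. (2026b).

### A.2 Convergence rates

The closest rigorous results are upper bounds on the loss. Min et al. (2021) bound the convergence rate through the spectrum of $\Delta$. The function $g_+$ comes from their bound, which we use in Appendix D. Zhang and Peyré (2026) use the covariance dynamics to show that the population rate guarantee survives finite-width sampling with high probability. Bah et al. (2022) prove convergence results for almost every initialization.

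These results do not give the relative error of a limiting curve, the decay exponent of the mean, or the tail of the learning time.

### A.3 Techniques

Several ideas in the proofs are classical.

- The competition between the rarity of a configuration and its slow relaxation underlies Lifshitz tails and the work of Donsker and Varadhan (1975).
- Lemma 4 is the log-convexity argument of Agmon and Nirenberg (1967).
- Appendix E uses Ważewski's retraction argument.
- Appendix F derives hyperbolicity from an increasing quadratic form, as in Lewowicz (1980). The idea of bounding the thickness of the set of trapped points appears, locally near a saddle, in Jin et al. (2017).

## B Relative accuracy on Edges CD and EA

Here constants do not depend on the sizes or on $t$, and $O(\cdot)$ refers to the operator norm. Put
$$\theta=\sqrt{m/n},\qquad \varepsilon=\|M(0)-\rho I\|,\qquad G_i=M_i(0)-\rho I,\qquad F_0=F(0).$$
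Let $\beta=\rho/\sqrt{1+\rho^2}$ on CD and $\beta=0$ on EA.

### B.1 A representation valid at all times

**Lemma 1.** *There is $\varepsilon_0=\varepsilon_0(\rho)>0$ such that, for $\varepsilon\le\varepsilon_0$ and all $t\ge0$,*
$$F(t)=f(t)\,e^{-tD_1}N(t)e^{-tD_2},\qquad N(t)=I+O(\varepsilon),\tag{8}$$
*with constant symmetric matrices*
$$D_{1,2}=\tfrac12\big[\beta(G_1+G_2)\pm(G_1-G_2)\big]+O(\varepsilon^2).\tag{9}$$
*On EA, there are also bounded deterministic scalars $c_1(t),c_2(t)$ such that*
$$N-I=\tfrac12(F_0-F_0^\top)+c_1(G_1+G_2)+c_2(F_0+F_0^\top-2I)+O(\varepsilon^2),\tag{10}$$
*and*
$$\mathcal R(t)=e^{O(\varepsilon+t\varepsilon^2)}\,\frac{\rho^2+m^{-1}|e^{-t\Delta/2}Ne^{t\Delta/2}|^2}{1+\rho^2}.\tag{11}$$

*Proof.* Let $d(t)=\max_i\sup_{s\le t}\|M_i(s)-\alpha(s)I\|$. We have $f\le Ce^{-2t}$ and $\alpha\ge c>0$. As long as $d$ is below a small constant, (3) gives
$$\|F-fI\|\le f\big((1+\varepsilon)e^{2td}-1\big)\le Ce^{-t}(\varepsilon+d).\tag{12}$$
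We first prove that $d=O(\varepsilon)$, which justifies (12) at all times, and that
$$M_i=\alpha I+D_i+Y_i,\qquad Y_i=O(\varepsilon e^{-ct}).\tag{13}$$

**Edge CD.** By (4) and (12), the derivative of $M_i-\alpha I$ is $O(e^{-t}(\varepsilon+d))$. Grönwall's inequality gives $d=O(\varepsilon)$ and (13).

The derivatives of $M_1-M_2$ and $M_1M_2-WW^\top$ are sums of monomials that each contain $F$ or $F^\top$. These sums would vanish if all factors commuted. Every factor is scalar up to $O(\varepsilon)$, and $F-fI=O(\varepsilon e^{-t})$. Reordering the factors therefore shows that both derivatives are $O(\varepsilon^2e^{-t})$. Integration gives
$$D_1-D_2=G_1-G_2+O(\varepsilon^2),\qquad \sqrt{1+\rho^2}\,(D_1+D_2)=\rho(G_1+G_2)+O(\varepsilon^2),$$
which is (9).

**Edge EA.** Put
$$D_0=\sqrt{4I+\Delta^2}-2I=O(\varepsilon^2),\qquad Y=A+B-2\alpha I-D_0.$$
From (5),
$$\dot Y=-4\alpha Y-2(F+F^\top-2fI)+4(1-\alpha)D_0-D_0Y-YD_0-Y^2.\tag{14}$$
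Since $1-\alpha=O(e^{-2t})$, this yields
$$\tfrac d{dt}\|Y\|\le-c\|Y\|+Ce^{-t}(\varepsilon+d),\qquad d\le C\varepsilon+\sup_{s\le t}\|Y(s)\|.$$
Grönwall's inequality gives $d=O(\varepsilon)$ and $Y=O(\varepsilon e^{-ct})$. So (9) and (13) hold with $D_{1,2}=(D_0\pm\Delta)/2$ and $Y_1=Y_2=Y/2$.

**The matrix $N$.** On either edge, define $N$ by (8). Then
$$\dot N=-e^{tD_1}Y_1e^{-tD_1}N-Ne^{-tD_2}Y_2e^{tD_2}.$$
For small $\varepsilon_0$ the coefficients are $O(\varepsilon e^{-ct})$, after decreasing $c$. Thus $N=I+O(\varepsilon)$ and
$$\dot N=-(Y_1+Y_2)+O(\varepsilon^2e^{-ct}).$$
In particular, the antisymmetric part of $N$ is constant up to $O(\varepsilon^2)$.

On EA, $D_1+D_2=O(\varepsilon^2)$, so $F=fN+O(\varepsilon^2e^{-t})$. With $N_s=\frac12(N+N^\top)-I$, equation (14) gives
$$\dot N_s=-Y+O(\varepsilon^2e^{-ct}),\qquad \dot Y=-4\alpha Y-4fN_s+O(\varepsilon^2e^{-ct}).$$
The homogeneous system has scalar coefficients. Its propagator is bounded because $\alpha\ge c$ and $f$ is integrable. This proves (10).

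Finally, differentiation gives
$$\dot\Sigma=-K\Sigma-\Sigma K^\top,\qquad K=B+(I-F)^\top B^{-1}.$$
The term of $K$ linear in $D_2$ has coefficient $1-(1-f)/\alpha^2=O(e^{-2t})$. So $K$ differs from its isotropic value by $O(\varepsilon e^{-ct}+\varepsilon^2)$, and
$$\operatorname{tr}(B\Sigma)=m\rho^2f^2e^{O(\varepsilon+t\varepsilon^2)}.$$
Substituting this and (8) into (5) proves (11), since $D_0$ commutes with $\Delta$. ∎

### B.2 Control of the expectation

Lemma 1 shows that $\mathcal R=e^{O(1+t\varepsilon)}$ when $\varepsilon\le\varepsilon_0$.

The singular values of an $n\times2m$ standard Gaussian matrix lie within $\sqrt{2m}+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Therefore
$$\mathbb P(\varepsilon>C\theta)\le2e^{-m},\qquad \mathbb E[\mathcal R^2;\,\varepsilon\le\varepsilon_0]\le Ce^{C(t\theta+t^2/n)}.\tag{15}$$
We also have $\mathbb P(\varepsilon>\varepsilon_0)\le2e^{-cn}$, $\mathcal L(t)\le L(0)$, $\mathbb EL(0)^2\le n^C$ and $\ell_\pm(t)\ge ce^{-Ct}$. By Cauchy–Schwarz,
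$$\mathbb E[\mathcal R;\,\varepsilon>\varepsilon_0]\to0\qquad\text{if }t=o(n).\tag{16}$$

### B.3 Proof of Theorem 1(a)

The matrices $G_i/(\rho\theta)$ are independent, orthogonally invariant, and bounded in norm with high probability. Each has the standard semicircle law as its limiting spectral distribution (Bai and Yin, 1988). They are therefore asymptotically free (Collins and Śniady, 2006).

Let $t\theta\to\tau<\infty$. By (8) and (9),
$$\mathcal R=m^{-1}\operatorname{tr}\big(e^{-2tD_1}e^{-2tD_2}\big)+o(1)\to\varphi\big(e^{xS_1}e^{xS_2}\big)\quad\text{in probability}.$$
Here $\varphi$ is the limiting trace and $x=\tau\rho\sqrt{2(1+\beta^2)}$. The pair $(S_1,S_2)$ is a semicircular family with unit variances and correlation
$$\chi=\frac{\beta^2-1}{\beta^2+1}=-\frac1{1+2\rho^2}.$$

Define the Chebyshev polynomials by $P_k(2\cos u)=\sin((k+1)u)/\sin u$. They satisfy $\varphi(P_j(S_1)P_k(S_2))=\delta_{jk}\chi^k$ (Bożejko et al., 1997). Differentiating the Fourier series of $e^{2x\cos u}$ gives
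$$e^{xs}=\sum_{k\ge1}\frac{kI_k(2x)}{x}P_{k-1}(s).$$
These two identities identify the limit with (6). Convergence of the mean follows from (15) and (16).

By the Golden–Thompson inequality, the limit is at least $\varphi(e^{x(S_1+S_2)})$. This exceeds $1$ for $x>0$, since $S_1+S_2$ is centered and has positive variance.

Now let $t\theta\to\infty$. The function $h(s)=m^{-1}|e^{-sD_1}N(t)e^{-sD_2}|^2$ is a nonnegative combination of exponentials, so it is convex. In probability, $h(0)\to1$, while $h(1/\theta)$ tends to a number greater than $1$. Hence $\mathcal R=h(t)\to\infty$ in probability, and so also in mean. ∎

### B.4 Proof of Theorem 1(b)

Let $P=(U(0)+V(0))/\sqrt2$ and $Q=(U(0)-V(0))/\sqrt2$. These are independent Gaussian matrices. Let $Q_\perp$ be obtained by projecting the rows of $Q$ onto $\ker P$. The matrix
$$\Xi=\sigma^{-1}QP^\top(PP^\top)^{-1/2}$$
is an $m\times m$ standard Gaussian matrix independent of $(P,Q_\perp)$. Up to errors $O(\varepsilon^2)$,
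$$\Delta\approx\Delta':=\frac\rho{\sqrt n}(\Xi+\Xi^\top),\qquad F_0-F_0^\top\approx\frac\rho{\sqrt n}(\Xi-\Xi^\top),\qquad QQ^\top\approx Q_\perp Q_\perp^\top .$$
The two symmetric terms in (10) are affine combinations of $PP^\top$ and $QQ^\top$. Therefore
$$N-I=\frac\rho{2\sqrt n}(\Xi-\Xi^\top)+N'+O(\varepsilon^2),\tag{17}$$
where $N'$ depends only on $(t,P,Q_\perp)$.

Put $b_*=2\sqrt2\rho\theta$, so that $t_*b_*=\log(1/\theta)$. The spectral distribution of $\Delta'/b_*$ tends to the semicircle law on $[-1,1]$. For each $\delta>0$, the standard GOE norm bound (Davidson and Szarek, 2001) and (15) show that the event
$$\mathcal G=\{\varepsilon\le C\theta,\ \|\Delta\|\le(1+\delta)b_*\}$$
has probability at least $1-Ce^{-c_\delta m}$.

**Before the threshold.** On $\mathcal G$, for small enough $\delta$,
$$\|e^{-t\Delta/2}Ne^{t\Delta/2}-I\|\le C\theta e^{(1+\delta)b_*t}\to0,\qquad t\varepsilon^2\to0 .$$
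By (11), $\mathcal R\to1$ uniformly on $\mathcal G$. The assumption $\log n=o(m)$ gives $t\theta+t^2/n=o(m)$. So (15), (16) and Cauchy–Schwarz give $\mathbb E[\mathcal R;\mathcal G^c]\to0$.

**After the threshold.** Let $\Pi'_\pm$ be the spectral projections of $\pm\Delta'$ for $[(1-\delta)b_*,\infty)$. Let $\Pi_\pm$ be those of $\pm\Delta$ for $[(1-2\delta)b_*,\infty)$. With high probability, both $\Pi'_\pm$ have rank at least $cm$.

Condition on $(P,Q_\perp,\Xi+\Xi^\top)$. In orthonormal bases, $\Pi'_-(\Xi-\Xi^\top)\Pi'_+$ has at least $c^2m^2$ independent $\mathcal N(0,2)$ entries. Its norm is at least of order $m$ with high probability, even after any deterministic shift. By (17),
$$|\Pi'_-(N-I)\Pi'_+|\ge c\theta\sqrt m .$$

On $\mathcal G$, the Davis–Kahan inequality gives
$$\|(I-\Pi_\pm)\Pi'_\pm\|\le\frac{\|\Delta-\Delta'\|}{\delta b_*}\to0.$$
Since $N-I=O(\theta)$ and $\Pi_-\Pi_+=0$, we obtain $|\Pi_-N\Pi_+|\ge c\theta\sqrt m$ with a smaller $c$. Now (11) gives, with high probability,
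$$\mathcal R\ge c\,\theta^2\exp\big(2(1-2\delta)b_*t-Ct\theta^2\big).$$
For small $\delta$ this tends to infinity, which proves divergence in probability and in mean. ∎

## C Singular values of the residual

This section applies to all sizes and all initial weights. Let $s_1\le\dots\le s_p$ be the singular values of $E$. If $H<p$, then $s_i\ge1$ for $i>H$, because $E$ is the identity on $\ker V$.

For unit vectors with $Ey=sx$ and $E^\top x=sy$, put $a=Ux$, $b=Vy$ and $\omega=|a|^2+|b|^2$. The matrix $E$ is analytic in $t$ and satisfies $\dot E=-U^\top UE-EV^\top V$. Using an analytic singular value decomposition, for almost every $t$ we have
$$\dot s=-s\omega,\qquad a^\top b=x^\top y-s,$$
$$w:=|V^\top a|^2=|U^\top b|^2=|x-sy|^2=1-s^2-2s\,a^\top b.\tag{18}$$

**Lemma 2.** *Every $s_i$ is nonincreasing, and the following hold.*

1. $\|E(t)\|\le(1-e^{-2t})^{-1}$ *and* $\int_0^t\|E\|\le t+\frac12\log\max(1,\|E(0)\|)$.
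2. *If $s_i<1$, then $s_i^2/(1-s_i^2)$ decays at instantaneous rate at least $4/(2+\|U\|\|V\|)$.*
3. $|Z(t)|^2\le|Z(0)|^2+2p$ *and* $\int_1^\infty\|\dot\Gamma\|\le2p$.

*Proof.* For $s\ge1$ we have $\omega\ge2|a^\top b|\ge2(s-1)$. Integrating $\dot s\le-2s(s-1)$ proves part 1.

We have $w=|V^\top a||U^\top b|\le\|U\|\|V\|\omega/2$. For $s<1$, (18) then gives $1-s^2\le(1+\|U\|\|V\|/2)\,\omega$. This proves part 2.

Next, $\frac d{dt}|Z|^2=4\sum_is_ia_i^\top b_i$. A term with $s_i\ge1$ is nonpositive, and every other term is at most $-2\dot s_i$. Also,
$$\|\dot\Gamma\|\le2\|UEV^\top\|\le\sum_i|\dot s_i|.$$
Integration proves part 3. ∎

## D The decay exponent on Edges CD and EA

### D.1 Convergence uniform in the sizes

Let $\Omega_K=\{K^{-1}I\preceq M(0)\preceq KI\}$.

**Lemma 3.** *On $\Omega_K$, with constants depending only on $K$, we have $\|M(t)\|\le C$, $\|M(t)-M(\infty)\|\le Ce^{-ct}$ and $F(\infty)=0$. On EA,*
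$$M_{1,2}(\infty)=\tfrac12\big(\sqrt{\Delta^2+4I}\pm\Delta\big).$$
*Let $r=\lambda_{\min}(M_1(\infty))+\lambda_{\min}(M_2(\infty))$ on CD, and let $r$ be the minimum of this sum and $2$ on EA. Then $\mathcal L(t)\le C_\delta\, ne^{-2(r-\delta)t}$ for every $\delta>0$.*

*Proof.* **Edge CD.** Put $J=\operatorname{diag}(I,-I)$. The nonzero eigenvalues of $\Delta$ are those of $M^{1/2}JM^{1/2}$. There are $p$ of each sign, all of modulus at least $1/K$. Since $A\succeq\Delta$ and $B\succeq-\Delta$, we have $M_i\succeq I/K$ at all times. All claims now follow from (3) and (4).

**Edge EA.** The identity $A^2=A^{1/2}(\Delta+B)A^{1/2}$ gives $\|A\|^2\le\|\Delta\|\|A\|+\|W\|^2$. So $A$ and $B$ stay bounded. Next,
$$I-E^\top E=Z^\top\begin{pmatrix}0&I\\ I&-A\end{pmatrix}Z .$$
The middle matrix has $H$ positive eigenvalues and a bounded inverse. Thus $1-s_H(0)^2\ge c$. Lemma 2 gives $s_H\le Ce^{-ct}$ and $\|E\|\le1+Ce^{-2t}$.

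Since $s_H<1$, the matrix $V$ has rank $H$. Relative to $\ker V\oplus(\ker V)^\perp$,
$$E=\begin{pmatrix}I&E_{12}\\0&E_{22}\end{pmatrix}.$$
The bound on $\|E\|$ makes $E_{12}$ exponentially small. The bound on $s_H$ then does the same for $E_{22}$. Hence $W=V^\top B^{-1}V+O(e^{-ct})$.

For large $t$ it follows that $B\succeq cI$ and $U=B^{-1}V+O(e^{-ct})$. So $F$ and $AB-I$ are exponentially small. Equations (3) and (5) give the convergence of $M$. The relations $AB=I$ and $A-B=\Delta$ identify its limit.

It remains to find the rate. Below, $o(1)$ refers to $t\to\infty$, uniformly on $\Omega_K$.

- For $i\le H$, (18) gives $w\to1$ and $\omega\ge w(\|A\|^{-1}+\|B\|^{-1})\ge r-o(1)$.
- For $i>H$, we have $w\ge|a^\top VU^\top b|\ge|a^\top b|-o(1)\omega$. Then (18) gives $s^2-1\le(\frac12+o(1))\omega$, so $s^2-1$ decays at rate at least $4-o(1)$.

Summing over $i$ completes the proof. ∎

By Grönwall's inequality on a bounded interval, and Lemma 3 after it, the entire trajectory $(M(t))_{t\ge0}$ depends uniformly continuously on $M(0)\in\Omega_K$. The modulus of continuity in operator norm does not depend on $m$.

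### D.2 Upper bound on the mean loss

Let $0<\tau<\infty$, write $g=g_\pm$, and put $\mathcal I(M)=\frac12\operatorname{tr}j(M/\rho)$. For an isometry $O\in\mathbb R^{m\times\min(m,8)}$, let $M_O$ be the compression of $M(0)$ by $\operatorname{diag}(O,O)$. We claim that on $\Omega_K$,
$$2r+\mathcal I^*/\tau\ge\Lambda_\pm(\tau),\qquad \mathcal I^*=\max_O\mathcal I(M_O).\tag{19}$$
By (7), it suffices to find $O$ and four positive numbers $x_i$ with
$$r\ge g(x_1,x_2)+g(x_3,x_4),\qquad 2\mathcal I(M_O)\ge\sum_ij(x_i/\rho).$$

**Edge CD.** Let $\lambda_{\min},\lambda_{\max}$ be the extreme positive eigenvalues of $\Delta$, and let $\mu_{\min},\mu_{\max}$ be those of $-\Delta$. The eigenvalue bound of Min et al. (2021, Section 3), specialized to $U^\top V=I$, states that
$$U^\top U\succeq g_+(\lambda_{\min},\mu_{\max})I,\qquad V^\top V\succeq g_+(\mu_{\min},\lambda_{\max})I .$$
Take these four numbers as the $x_i$. Since $m\ge2$, they correspond to four independent eigenvectors of $M(0)J$. Choose $O$ so that its range contains both halves of each of these vectors.

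The $x_i$ are then among the moduli of the eigenvalues $\zeta_l$ of $M_OJ$. We have $\det M_O=\prod_l|\zeta_l|$ and, by Weyl's inequality, $\operatorname{tr}M_O\ge\sum_l|\zeta_l|$. As $j\ge0$, the required bound on $\mathcal I(M_O)$ follows.

**Edge EA.** If $r=2$, then (19) follows from $\Lambda_-\le4$. Otherwise take orthonormal eigenvectors $v_1,v_2$ for the smallest and largest eigenvalues of $\Delta$, and include them among the columns of $O$. At time zero, put
$$(x_1,x_2,x_3,x_4)=(v_1^\top Av_1,\ v_1^\top Bv_1,\ v_2^\top Bv_2,\ v_2^\top Av_2).$$
Lemma 3 gives $r=g_-(x_1,x_2)+g_-(x_3,x_4)$. The $x_i$ are diagonal entries of $M_O$, so Hadamard's inequality gives the bound on $\mathcal I(M_O)$. This proves (19).

**Averaging.** For fixed $O$, Cramér's theorem gives a large deviation upper bound for $M_O$ with speed $n$ and rate $\mathcal I$. On $\Omega_K$, the function $O\mapsto\mathcal I(M_O)$ is bounded and Lipschitz, uniformly in $m$. The isometries have nets of any fixed mesh and size $e^{O(m)}=e^{o(n)}$. Hence
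$$\mathbb E[e^{n\mathcal I^*};\Omega_K]\le e^{o(n)}.$$
Together with (19) and Lemma 3, this gives $\mathbb E[\mathcal L(t);\Omega_K]\le e^{-t\Lambda_\pm(\tau)+o(t)}$.

Chi-square tail bounds and a net of the unit sphere in $\mathbb R^{2m}$ give $\mathbb P(\Omega_K^c)\le e^{-c_Kn}$ for large $n$, with $c_K\to\infty$ as $K\to\infty$. By Lemma 2, $\mathcal L(t)\le n$ for $t\ge1$. So $\Omega_K^c$ is negligible for large $K$.

### D.3 Lower bound on the mean loss

Fix $0<\lambda<\rho<\mu$. We show that for every small $\delta>0$ and all large $n$ and $t$,
$$\log\mathbb E\mathcal L(t)\ge-n\big(j(\lambda/\rho)+j(\mu/\rho)+C\delta\big)-t\big(4g(\lambda,\mu)+C\delta\big).\tag{20}$$

**A diagonal solution.** Let $M^*$ start from
$$F=I,\qquad M_1=\operatorname{diag}(\lambda,\mu,\rho,\dots,\rho),\qquad M_2=\operatorname{diag}(\mu,\lambda,\rho,\dots,\rho).$$
Its blocks stay diagonal. The difference $M_1-M_2$ is conserved, and on CD so is $M_1M_2-W^2$. These facts and Lemma 3 show that a pair of diagonal entries $(x,y)$ converges to $(g(x,y),g(y,x))$.

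Since $\partial_1g>0>\partial_2g$, the limiting rate in (3) for the entry $F_{12}$ is $r_*=2g(\lambda,\mu)$. All other entries have rates at least $r_*+\gamma$, where $\gamma=g(\rho,\rho)-g(\lambda,\mu)>0$. On $M^*$ itself $F_{12}=0$, so this entry has to be excited.

**An invariant cone.** Suppose that for $t\ge t_1$ each $M_i(t)$ is within $\delta$ of $M_i^*(\infty)$ and within $\eta\le\delta$ of some diagonal matrix. Separate the first row and the second column of $F$. Let $h=F_{12}$, and let $v$ be the sum of the operator norms of the other three blocks. By (3),
$$|\dot h+r_*h|\le C\delta|h|+C\eta v,\qquad \dot v\le-(r_*+\gamma-C\delta)v+C\eta|h| .$$
When $\eta v=\delta|h|$, the logarithmic derivative of $v/|h|$ is at most $-\gamma+C\delta<0$. So the cone $\eta v\le\delta|h|$ is forward invariant. Inside it,
$$|\dot h+r_*h|\le C\delta|h|.$$

**Entering the cone.** Take $t_1$ large. Change $F_{12}(t_1)$ in $M^*$ from $0$ to a small $\kappa>0$, and call the resulting solution $M'$. Only the first two coordinates are affected, so the construction does not depend on $m$. As $\kappa\to0$, this solution extends back to time $0$, and $M'(0)\to M^*(0)$.

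Let $x(t)$ be the sum of the moduli of the off-diagonal entries of $M_1'$ and $M_2'$. Let $y(t)$ be the same sum for $F'$. For $t\ge t_1$, equations (3)–(5) and Lemma 3 give
$$\dot y\le-cy+Ce^{-ct}x,\qquad \dot x\le Cy .$$
On EA, the second bound uses $A_{12}=B_{12}$, which implies $\dot A_{12}=-F_{12}-F_{21}-A_{12}\operatorname{tr}(A+B)$. Grönwall's inequality for $x+Cy/c$ gives $x\le C_0\kappa$, with $C_0$ independent of $t_1$.

By uniform continuity, there is a radius $\delta'>0$, independent of $m$, with the following property. Every $M(0)$ within $\delta'$ of $M'(0)$ satisfies the assumptions of the cone argument with $\eta=2C_0\kappa$, and has $|h(t_1)|\ge\kappa/2$. Since $v(t_1)\le Ce^{-ct_1}$, a large enough choice of $t_1$ places it inside the cone.

For such initial conditions $|\dot h|\ge ce^{-(r_*+C\delta)t}$. Since $|\dot h|\le C|\dot Z|$,
$$\mathcal L(t)\ge\int_t^\infty|\dot Z|^2\ge c\,e^{-2(r_*+C\delta)t}.$$

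**Probability.** Change the covariance of the $n$ Gaussian samples from $\rho I$ to $M'(0)$. Under the new law, the event $\|M(0)-M'(0)\|\le\delta'$ has probability tending to one, because $m/n\to0$. The relative entropy of the new law is $n\mathcal I(M'(0))$. So the original probability is at least $e^{-n\mathcal I(M'(0))-o(n)}$.

For small $\kappa$ we have $\mathcal I(M'(0))\le j(\lambda/\rho)+j(\mu/\rho)+\delta$. This proves (20).

### D.4 Proof of Theorem 2

For $0<\tau<\infty$ the minimum in (7) is attained, and its first-order conditions force $\lambda<\rho<\mu$. Thus (20) matches the upper bound. The same observation gives $\Lambda_\pm(\tau)<\Lambda_\pm(0)$.

We have
$$\frac1{\mu+1}\le g_-\le g_+\le\lambda+\frac1\mu.$$
For $\tau=\infty$, use $\mathcal L\le n$ together with (20), taking $\lambda$ small and $\mu$ large. The displayed bounds also give $\Lambda_\pm(\tau)\sim4/\sqrt{\rho\tau}$, attained asymptotically at $\lambda=1/\tau$ and $\mu=2\sqrt{\rho\tau}$.

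For $\tau=0$, the estimate $\mathcal R=e^{O(1+t\varepsilon)}$ and (15)–(16) give $\log\mathbb E\mathcal R=o(t)$. ∎

## E Lower bounds at fixed sizes

From now on, constants may depend on $p,H,\sigma$. For $\xi=\binom{\xi_U}{\xi_V}$, put $\mathcal J\xi=\xi_U^\top V+U^\top\xi_V$. Then
$$\nabla^2L=\mathcal J^*\mathcal J-\mathcal E,\qquad \mathcal E\xi=\binom{\xi_VE^\top}{\xi_UE},\qquad \|\mathcal J\|\le|Z|,\qquad\|\mathcal E\|\le\|E\|.\tag{21}$$

**Lemma 4.** *Let $\dot\psi=-\mathcal M(t)\psi+e$ with $\mathcal M$ symmetric, and let $\nu=\langle\psi,\mathcal M\psi\rangle/|\psi|^2$. Then*
$$|\psi|^2\dot\nu\le\langle\psi,\dot{\mathcal M}\psi\rangle+\tfrac12|e|^2.$$

*Proof.* With $v=(\mathcal M-\nu)\psi$, we have $|\psi|^2\dot\nu=\langle\psi,\dot{\mathcal M}\psi\rangle-2|v|^2+2\langle v,e\rangle$. ∎

Fix a large $t$, and put $\epsilon=t^{-5}$. We use critical points $Z_*$ with $|Z_*|^2=2\lambda+O(1)$ and $\lambda\asymp\sqrt t$. Within distance $5\epsilon$ of $Z_*$, the Gaussian density is at least $ce^{-\lambda/\sigma^2}$, and the second and third derivatives of $L$ have norm at most $t$.

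**A weakly unstable saddle.** Let $H\le p$. Choose $u,v\in\operatorname{span}(e_1,e_2)$ with $|u|^2=|v|^2=\lambda$ and $u^\top v=1$. Define the weights by their columns:
$$U_*=(u,e_3,\dots,e_H,0,\dots,0),\qquad V_*=(v,e_3,\dots,e_H,0,\dots,0).$$
There are $k$ zero columns. This is a critical point with $\mathcal L=\frac12$.

By (21), the Hessian is the direct sum of a nonnegative operator and $k$ copies of $-\Gamma$, one for each zero column. Each coordinate $e_i$ with $i\ge3$ contributes the eigenvalues $0$ and $-2$ to $\Gamma$. The remaining eigenvalues $\gamma$ solve
$$\gamma(\gamma+\lambda)\big(\gamma(\gamma+\lambda)-2\big)=0.$$
So the unstable space has dimension $k$ and a single growth rate $\gamma\in[1/\lambda,2/\lambda]$.

Write $Z-Z_*=x+y$, with $x$ in the unstable space and $y$ orthogonal to it. Fix $y(0)$ with $|y(0)|\le\epsilon$. Up to time $t$, as long as $|x|\le\epsilon$,
$$|y|\le\epsilon+9t^2\epsilon^2\le2\epsilon.$$
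On the sphere $|x|=\epsilon$, the derivative of $|x|$ is at least $\gamma\epsilon-9t\epsilon^2>0$.

Stop the trajectory when $|x|=\epsilon$ or at time $t$, whichever comes first. The final value of $x$ defines a continuous self-map of the disk $|x|\le\epsilon$ that fixes its boundary. Such a map is onto. So some $x(0)$ is mapped to $0$, and its trajectory stays within $3\epsilon$ of $Z_*$ until time $t$.

Within $4\epsilon$ of $Z_*$ we have $\nabla^2L\succeq-(\gamma+4t\epsilon)$. By Grönwall's inequality, changing $x(0)$ by at most $\epsilon e^{-\gamma t-1}$ keeps the trajectory within $4\epsilon$ of $Z_*$ until time $t$. Integrating over $y(0)$ gives
$$\mathbb P(\mathcal L(t)>\delta)\ge t^{-C}\exp(-2kt/\lambda-\lambda/\sigma^2).$$
The choice $\lambda=\sigma\sqrt{2kt}$ proves the lower bound in Theorem 3(a). It also proves the lower bound in (b) for $H=p$.

**A slowly attracting minimum.** For any $p,H\ge2$, take $U_*,V_*$ to be rectangular diagonal, with diagonals
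$$(\lambda^{-1/2},\lambda^{1/2},1,\dots,1)\qquad\text{and}\qquad(\lambda^{1/2},\lambda^{-1/2},1,\dots,1).$$
This is a global minimum. By (21), the unit vector $\xi$ proportional to $\mathcal J^*(e_1e_2^\top)$ is an eigenvector of the Hessian with eigenvalue $2/\lambda$.

Start within $\epsilon^2$ of $Z_*+\epsilon\xi$. Since $\nabla^2L\succeq-t|Z-Z_*|$, the trajectory stays within $3\epsilon$ of $Z_*$ until time $t+1$. Its velocity solves $\ddot Z=-\nabla^2L\,\dot Z$, with
$$\dot Z(0)=-\frac{2\epsilon}\lambda\xi+O(t\epsilon^2).$$
The time derivative of the Hessian is $O(t^2\epsilon)$. By Lemma 4, the Rayleigh quotient of $\dot Z$ stays below $2/\lambda+O(t^3\epsilon)$. Therefore
$$\mathcal L(t)\ge\int_t^{t+1}|\dot Z|^2\ge t^{-C}e^{-4t/\lambda}.$$
These initial conditions have probability at least $t^{-C}e^{-\lambda/\sigma^2}$. The choice $\lambda=2\sigma\sqrt t$ proves the remaining lower bound in (b).

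## F Upper bounds at fixed sizes

The main step is a volume estimate for the initial conditions that are slow to pass the saddles. Its dependence on the radius must be subexponential in order to preserve the constants in Theorem 3.

**Proposition 1.** *For all large $R$ and all $\eta\in[e^{-R},1]$,*
$$\operatorname{vol}\big\{Z(0):\ |Z(0)|^2\le R,\ \ 1-s_m(3R)^2\le\eta^2\big\}\le e^{C\log^2R}\,\eta^k .$$

Call these initial conditions *bad*. We may assume $\eta\le e^{-\log^2R}$, since the claim is otherwise trivial.

We write $x\lesssim y$ for $x\le R^Cy$, with $C$ depending only on $p$ and $H$. Let $\phi_t$ be the flow map. On the ball $|Z|^2\le2R$, Lemma 2, (21) and variation of constants give
$$\|D\phi_t\|\lesssim e^t,\qquad\|D^2\phi_t\|\lesssim e^{2t}.\tag{22}$$

### F.1 An auxiliary linear system

Along a trajectory starting in this ball, consider for $z=(a,b)\in\mathbb R^H\times\mathbb R^H$ the system and quadratic form
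$$\dot z=\tilde\Gamma z:=\Gamma z+ZV^\top b,\qquad q(z)=2a^\top b-b^\top Ab .$$
Differentiation, using $\dot A=UV^\top+VU^\top-AB-BA$, gives the exact identity
$$\dot q=2|a-Ab|^2+2|b|^2 .\tag{23}$$
Since $q=2(a-Ab)^\top b+b^\top Ab$, we also have $\dot q\ge-2q$. Since $\|\tilde\Gamma\|\le CR$, identity (23) implies
$$|z(s)|^2+|z(t)|^2\lesssim q(t)-q(s)\qquad\text{for }t\ge s+1/R.\tag{24}$$

Call a solution *stable* if it tends to zero. By (23), a stable solution has $q\le0$ at all times. Conversely, if $q\le0$ at all times, then
$$|z(t)|^2\lesssim-q(t)\le-e^{-2t}q(0)\lesssim e^{-2t}|z(0)|^2.\tag{25}$$

The solutions with $b(T)=0$ form an $H$-dimensional space and have $q\le0$ on $[0,T]$. A subsequential limit as $T\to\infty$ gives an $H$-dimensional space of stable solutions. By (25), every stable solution has $|z(0)|^2\lesssim-q(0)\lesssim|z(0)||b(0)|$.

The stable initial vectors therefore form a graph $\{a+Xb=0\}$. Here $X=X(Z)$ depends on the starting point of the trajectory, and $\|X\|\lesssim1$. Put
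$$\Psi(Z)=(I\ \ X(Z)),\qquad \Phi(Z)=\Psi(Z)Z=U+X(Z)V .$$

Split any solution as $z=u+w$, where $u(0)=(\Psi z(0),0)$ and $w$ is stable. Then $q(u)\ge0$ and $|w|^2\lesssim-q(w)$ at all times. Expanding $q(z-w)\ge0$ gives $|w|\lesssim|z|$, and hence $|u|\lesssim|z|$. Together with (24) for $u$, this gives $|\Psi z(0)|\lesssim|z(t)|$ for all $t\ge0$. In terms of the fundamental matrix $G(t)$,
$$\|\Psi G(t)^{-1}\|\lesssim1.\tag{26}$$

Now take two starting points $Z,Z'$ at distance $d$, and a stable solution $z'$ for $Z'$. Variation of constants gives
$$\Psi z'(0)=-\int_0^\infty\Psi G(t)^{-1}(\tilde\Gamma'-\tilde\Gamma)z'(t)\,dt .$$
The left side equals $(X-X')b'(0)$. By (22), (25) and (26),
$$\|X(Z)-X(Z')\|\lesssim\int_0^\infty\min(e^{-t},d)\,dt\lesssim d+e^{-2R}.\tag{27}$$

### F.2 Bad points make $\Phi$ nearly singular

Put $t_1=K\log R$ and $\delta_1=e^{-t_1}=R^{-K}$. The constant $K\ge2$ will be chosen below. The exponents hidden in $\lesssim$ do not depend on $K$, and constants that do are written $C_K$. Let $s_{\min}$ denote the smallest singular value of a rectangular matrix.

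We claim that every bad point satisfies
$$s_{\min}\big(\Phi(Z(t_1))\big)\lesssim\eta.\tag{28}$$

Restart time at $t_1$, and solve $\dot y=V^\top Vy$. Then $z=Zy$ solves the auxiliary system, and
$$q(z)=|y|^2-|Ey|^2.$$
Also $\frac d{dt}(Ey)=-U^\top UEy$, so $|Ey|\le2|y(0)|$.

Suppose $|\Phi y(0)|\ge\eta'|y(0)|$ on an $m$-dimensional subspace. Splitting $z=u+w$ and using (24) and (25), we obtain for $t\ge2R$
$$q(z(t))\ge\big(R^{-C}\eta'^2-R^Ce^{-4R}\big)|y(0)|^2 .$$
If $\eta'=R^{C'}\eta$ with $C'$ large enough, then $|Ey|^2<(1-\eta^2)|y|^2$ on an $m$-dimensional subspace at the original time $3R$. By the min–max principle, the point is not bad. This proves (28).

### F.3 The degenerate directions of $\Phi$

Fix a bad point $Z_*$. Put $Z_1=\phi_{t_1}(Z_*)$, $\Psi_1=\Psi(Z_1)$ and $\Phi_1=\Phi(Z_1)$.

Let $r<m$ be the number of singular values of $\Phi_1$ above $\delta_1$. Let $\mathcal P\subset\mathbb R^H$ and $\mathcal N\subset\mathbb R^p$ be the orthogonal complements of the corresponding singular vectors. Define
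$$\mathcal K=\{\Psi_1^\top Y:\ Y\in\mathcal P\otimes\mathcal N\},\qquad d_*=\dim\mathcal K=(H-r)(p-r).$$

**Lemma 5.**

1. *$|Z_1y|\lesssim\delta_1|y|$ for $y\in\mathcal N$.*
2. *At $Z_1$, we have $|\mathcal J\xi|^2\le C\log R\,|\xi|^2$ for $\xi\in\mathcal K$.*
3. *For each $C_0$ there is $\gamma=e^{-C_K\log^2R}$ with the following property. Every nonzero $\xi$ with $|\mathcal J\xi|^2\le C_0\log R\,|\xi|^2$ at $Z_1$ satisfies $|D\phi_{t_1}(Z_*)^\top\xi|>\gamma|\xi|$.*

*Proof.* **Part 1.** Let $|y|=1$, and split $z=Z_1y=u+w$ as above. Then $|u|=|\Phi_1y|\le\delta_1$. By Lemma 2, $q(z)=1-|Ey|^2\ge-C\delta_1^2$. Hence
$$|w|^2\lesssim-q(w)\lesssim\delta_1^2+\delta_1|w|,$$
which gives $|w|\lesssim\delta_1$.

**Part 2.** Restart time at $t_1$. For $x\in\mathcal P$, let $\psi(t)=G(t)^{-\top}\Psi_1^\top x$. By (26), $|\psi(t)|\lesssim|\psi(0)|$. Differentiation gives
$$\dot\psi=-\Gamma\psi-\binom0VZ^\top\psi,\qquad \frac d{dt}(Z^\top\psi)=-V^\top V\,Z^\top\psi .$$
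Thus $|Z^\top\psi|\le|\Phi_1^\top x|\le\delta_1|\psi(0)|$. Since $\Gamma\preceq I$, we have $|\psi|\ge|\psi(0)|/4$ on $[0,1]$. On this interval the forcing term has norm at most $|\psi|$.

Let $\nu=\psi^\top\Gamma\psi/|\psi|^2$. Lemmas 2 and 4 give $\nu(t)\le\nu(0)+C$ on $[0,1]$. Therefore
$$-\nu(0)-C\le\log\frac{|\psi(1)|}{|\psi(0)|}\le C\log R.$$
For $\psi(0)=(a,b)$, this says $|V^\top a|^2+|U^\top b|^2\le C\log R\,|\psi(0)|^2$. Apply this bound to each column of $\xi$.

**Part 3.** Return to the original time. Solve $\dot\xi=\nabla^2L\,\xi$ backward from $\xi(t_1)=\xi$, so that $\xi(0)=D\phi_{t_1}^\top\xi$. Let $\nu=|\mathcal J\xi|^2/|\xi|^2$. Lemma 4 in reversed time gives
$$-\dot\nu\le2\sqrt\nu\,|\dot Z|+\tfrac12\|E\|^2 .$$
Integrating and taking the supremum over $[t,t_1]$, we get
$$\nu(t)\le2\nu(t_1)+4\Big(\int_t^{t_1}|\dot Z|\Big)^2+\int_t^{t_1}\|E\|^2 .$$
By Lemma 2, $\|E(s)\|\le1+1/(2s)$, and so
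$$\int_s^{2s}|\dot Z|\le\sqrt{sL(s)}\le C(s^{1/2}+s^{-1/2}).$$
Summing over dyadic intervals gives $\nu(t)\le C_K(\log R+1/t)$. We also have $\nu\le|Z|^2\le2R$. Hence
$$\log\frac{|\xi(t_1)|}{|\xi(0)|}\le\int_0^{t_1}(\nu+\|E\|)\le C_K\log^2R .\qquad∎$$

### F.4 Proof of Proposition 1

**Choosing slices.** Write $D=D\phi_{t_1}(Z_*)$, and take $\gamma$ from Lemma 5(3) with a large $C_0$. Let $\Pi$ project onto the left singular vectors of $D$ with singular values at least $\gamma$.

Every $\xi\in\mathcal K$ satisfies $|\Pi\xi|\ge|\xi|/R$. Otherwise, Lemma 5(2) and $\|\mathcal J\|\le\sqrt{2R}$ show that $\xi'=\xi-\Pi\xi$ satisfies the hypothesis of Lemma 5(3). This contradicts $|D^\top\xi'|\le\gamma|\xi'|$.

So $\mathcal V=D^{-1}\Pi\mathcal K$ has dimension $d_*$. Use the index $2$ for the blocks corresponding to $\mathcal P$ and $\mathcal N$, and the index $1$ for their complements. For $v\in\mathcal V$ and $\zeta=Dv$,
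$$|\zeta|\ge\gamma|v|,\qquad |(\Psi_1\zeta)_{22}|\ge|\zeta|/R.\tag{29}$$
To see the second bound, write $\zeta=\Pi\Psi_1^\top Y$. Since $|\Psi_1^\top Y|\ge|Y|$, we have $\langle\Psi_1\zeta,Y\rangle=|\zeta|^2\ge|\zeta||Y|/R$.

**Variation along a slice.** Take $Z,Z'$ within $\gamma^2$ of $Z_*$, with $v=Z-Z'\in\mathcal V$. Denote their images under $\phi_{t_1}$ by $\bar Z,\bar Z'$. By (22) and (29),
$$\bar Z-\bar Z'=\zeta+O(R^{C_K}\gamma|\zeta|).$$
Moreover,
$$\Phi(\bar Z)-\Phi(\bar Z')=\Psi(\bar Z)(\bar Z-\bar Z')+\big(X(\bar Z)-X(\bar Z')\big)\bar V' .$$
By (27), the first term is $\Psi_1\zeta+O(R^{C_K}\gamma|\zeta|)$. By (27) and Lemma 5(1), the restriction of the second term to $\mathcal N$ has norm at most $R^{C-K}(|\zeta|+e^{-2R})$. Here $C$ does not depend on $K$, so we now fix $K=C+2$.

On this ball, the blocks of $\Phi(\bar Z)$ satisfy
$$\|\Phi_{11}^{-1}\|\le2/\delta_1,\qquad \|\Phi_{12}\|,\|\Phi_{21}\|\le R^{C_K}\gamma^2.$$
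Consider the Schur complement $\Theta(Z)=\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}$. Its second term changes by at most $R^{C_K}\gamma^2(|\zeta|+e^{-2R})$ between $Z$ and $Z'$. Since $\gamma$ is smaller than any fixed power of $1/R$, (29) gives
$$|\Theta(Z)-\Theta(Z')|\ge\frac{\gamma}{2R}|Z-Z'|-e^{-2R}.\tag{30}$$
Also $|\Theta|\le1$. By (28) and block elimination, $s_{\min}(\Theta)\le\eta_1:=R^C\eta$ at every bad point of the ball.

**Counting.** The set of $(H-r)\times(p-r)$ matrices with bounded norm and $s_{\min}\le2\eta_1$ has volume at most $C\eta_1^k$. Indeed, the Jacobian of the singular value decomposition contains the factor $s_{\min}^{|p-H|}$. By a packing argument, the bad values of $\Theta$ are covered by $C\eta_1^{k-d_*}$ balls of radius $\eta_1$.

On a slice parallel to $\mathcal V$, (30) shows that the preimage of each such ball has diameter at most $CR\eta_1/\gamma$. So the bad part of the slice has $d_*$-dimensional volume at most $C(R/\gamma)^{d_*}\eta_1^k$.

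Fubini's theorem gives the same bound for the bad part of the ball around $Z_*$. The whole bad set is covered by $(CR/\gamma^2)^{2Hp}$ such balls. Since $\gamma=e^{-C\log^2R}$, the proposition follows. ∎

### F.5 Completion of the proof of Theorem 3

Take $R=C_1\sqrt t$ with $C_1$ large. Since $\mathcal L(t)\le p$ for $t\ge1$, initial conditions with $|Z(0)|^2>R$ are negligible in both parts of the theorem.

Put $\eta_0=(1-s_m(3R)^2)_+^{1/2}$. On the shell $i-1\le|Z(0)|^2\le i$, Lemma 2 gives
$$\mathcal L(t)\le C\min(1,\epsilon_i^2/\eta_0^2)+Ce^{-2t},\qquad \epsilon_i=\exp\Big(-\frac{4(t-3R)}{i+2p+4}\Big).$$
By Proposition 1, within the ball $|Z(0)|^2\le R$,
$$\operatorname{vol}\{\eta_0\le\eta\}\le e^{C\log^2t}(\eta^k+e^{-R})\qquad\text{for all }\eta>0 .$$

For (a), the event $\mathcal L(t)>\delta$ forces $\eta_0\le C\epsilon_i$, and we put $l=k$. For (b), we put $l=\min(k,2)$ and use
$$\min(1,\epsilon_i^2/\eta_0^2)=\int_0^1\mathbf 1\{\eta_0\le\epsilon_i/\sqrt u\}\,du,$$
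$$\int_0^1\min(1,\epsilon_i/\sqrt u)^l\,du\le2\epsilon_i^l\big(1+\log(1/\epsilon_i)\big).$$

The Gaussian density on the shell is at most $Ce^{-i/(2\sigma^2)}$. In both cases, the shell therefore contributes at most
$$e^{C\log^2t}\Big[\exp\Big(-\frac i{2\sigma^2}-\frac{4l(t-3R)}{i+2p+4}\Big)+e^{-R}\Big].$$
By the AM–GM inequality, the exponent of the first term in brackets is at most
$$-\frac{\sqrt{8l(t-3R)}}\sigma+C=-\frac{\sqrt{8lt}}\sigma+O(1).$$
Summing over the $O(\sqrt t)$ shells gives both upper bounds. They match the lower bounds of Appendix E. ∎
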